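# Compressive Multiplexing of Jointly Sparse Signals at the Landau Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—The compressive multiplexer multiplies $N$ channels by signs and sums them onto one cable, which is sampled $n$ times. If the channels share $k$ of the $n$ discrete frequencies, then $kN$ samples, the Landau rate, are needed even when these frequencies are known. Earlier guarantees exceed this rate by several logarithmic factors. We remove these factors for random signs and $C_\varepsilon\log^5 n\le N\le n$. With high probability, and for $kN\le n$, the multiplexer preserves the norm of every jointly $k$-sparse spectrum up to a factor $1\pm(\sqrt{kN/n}+\varepsilon)$. If a part $J_0$ of the support is known, then $(1+\varepsilon)(2k-|J_0|)N$ samples determine all such spectra stably, which is optimal up to the factor $1+\varepsilon$, and $(1+\varepsilon)(4k-3|J_0|)N$ samples suffice for a convex program. A spectrum fixed before the signs are drawn is recovered stably from $(1+\varepsilon)kN$ samples by polynomially many least-squares steps, without knowledge of its support. Conversely, for $N\ge2$, no choice of signs is uniformly stable at a constant multiple of the Landau rate unless $N\gtrsim(\log n)^{2/17}$.**

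***Index Terms*—Compressed sensing, compressive multiplexer, joint sparsity, Landau rate, restricted isometry.**

## I. Introduction

Let $X\in\mathbb C^{n\times N}$ contain the spectra of $N$ channels, with one row per frequency, and let $F$ be the unitary discrete Fourier matrix. The compressive multiplexer (CMUX) [2] uses signs $d_{tc}\in\{\pm1\}$ and outputs
$$
\mathcal A(X)_t=\sum_{c=1}^N d_{tc}\,(F^*X)_{tc},\qquad t=1,\dots,n. \tag{1}
$$
The channels are jointly $k$-sparse if $X$ has at most $k$ nonzero rows. There are then $kN$ unknowns even if these rows are identified, which is the discrete form of Landau's bound [3].

Besson, Perdios, Wiaux and Thiran [1] propose the CMUX to reduce the number of cables of an ultrasound probe. They decode it with joint-sparse algorithms that exploit a known part $J_0$ of the support. Their guarantees concern the model $Y=AX$, in which the channels are measured separately, and do not cover (1). This leaves open the question behind the application: how many channels can share a cable?

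Two families of results bear on this question. The first uses chaining [5], [6]. It gives the restricted isometry property (RIP) of the CMUX for $s$ arbitrary nonzero coefficients when $n\ge s\,\mathrm{polylog}(nN)$ [2], [4]. With $s=kN$, this exceeds the Landau rate by several logarithmic factors. Such factors also appear for block diagonal matrices [7]. Koep, Behboodi and Mathar [8] ask whether they can be improved for group-sparse signals.

The second family gives sharp constants under other assumptions. For dense Gaussian matrices, Gordon's comparison [9] yields thresholds for block-sparse recovery [10], and message passing approaches one measurement per unknown as the blocks grow [11]. For structured matrices, intrinsic freeness [12], [13] gives sharp singular value bounds on one fixed support. For the CMUX, its failure probability is too large for a union bound over supports when $k\gg N$.

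This paper obtains sharp constants uniformly over all supports. Section II proves a Gordon-type inequality for sign matrices with independent, non-identically distributed rows, whose column blocks satisfy a polylogarithmic stable-rank condition. Section III applies it to the random CMUX with $N\ge C_\varepsilon\log^5n$. It gives the restricted isometry bounds, the sampling thresholds with partially known support, and a decoder that attains the Landau rate for each fixed signal. It also shows that $N$ must grow like a power of $\log n$ for uniform stability near that rate. Section IV concludes.

## II. A Uniform Inequality for Matrices with Independent Rows

### A. Notation

We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\|\cdot\|$ for the Euclidean or operator norm. The rows of $X$ are viewed as vectors $X_f\in\mathbb C^N$, and $\|X\|_{2,1}=\sum_f\|X_f\|$. The matrix $X_{(S)}$ is $X$ with the rows outside $S$ set to zero. The constants $C,c$ are absolute, while $C_\delta,c_\delta$ depend only on $\delta$. They may change from line to line.

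Let $d_1,\dots,d_n$ be independent and uniform in $\{\pm1\}^N$. Let $V_{tf}\in\mathbb C^{N\times b}$ be deterministic, for $t\in[n]$ and $f\in[p]$. For $\xi=(\xi_1,\dots,\xi_p)$ with $\xi_f\in\mathbb C^b$, define
$$
z_t=\sum_fV_{tf}\xi_f,\qquad (B\xi)_t=d_t^Tz_t,\qquad \|\xi\|_V^2=\sum_t\|z_t\|^2,\qquad \|\xi\|_{2,1}=\sum_f\|\xi_f\|.
$$
Thus $\mathbb E\|B\xi\|^2=\|\xi\|_V^2$. We put $\ell=\log(2npb)$.

### B. The Main Inequality

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Suppose that $\|V_{tf}\|_F\le1$ and $\|V_{tf}\|\le\kappa\le c_\varepsilon\ell^{-5/2}$ for all $t,f$. Then, with probability at least $1-1/n$, every $\xi$ satisfies*
$$
\big|\,\|B\xi\|-\|\xi\|_V\big|\le\varepsilon\|\xi\|_V+(1+\varepsilon)\|\xi\|_{2,1}. \tag{2}
$$

The proof sorts the rows into levels according to the size of $\|z_t\|$. At each level, $\xi$ is replaced by a random sample of its blocks, as in Maurey's method [5]. Adding separate estimates for the levels would lose a logarithm. Instead, we pass a positive definite matrix from one level to the next and control it with a resolvent barrier, in the spirit of [15], [16]. Doubling the sample corresponds to a direct sum, which preserves the barrier. All levels therefore share a single budget.

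We use two published results in addition to standard concentration inequalities.

*Sharp matrix concentration* [13, Sec. 2.3.2]. Let $\mathcal H=H_0+\sum_id_iH_i$ be a Hermitian $q\times q$ matrix with independent uniform signs $d_i$. Let $\mathcal H_{\rm free}=H_0\otimes1+\sum_iH_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Over $i\ge1$, put
$$
\sigma^2=\Big\|\sum_iH_i^2\Big\|,\qquad v^2=\sup_{\|Q\|_F\le1}\sum_i|\operatorname{tr}Q^*H_i|^2,\qquad R_*=\max_i\|H_i\|.
$$
With probability at least $1-2qe^{-u}$, the spectrum of $\mathcal H$ lies within distance
$$
\zeta=C\big((v\sigma)^{1/2}(\log q)^{3/4}+vu^{1/2}+R_*^{1/3}\sigma^{2/3}u^{2/3}+R_*u\big) \tag{3}
$$
of the spectrum of $\mathcal H_{\rm free}$.

*Reverse hypercontractivity* [17], [18]. Let $d$ be a uniform sign vector, and obtain $d'$ by flipping each sign independently with probability $\nu<1/2$. Then, for all sets $\mathcal B$ and $\mathcal G$,
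$$
\mathbb P(d\in\mathcal B,\ d'\in\mathcal G)\ge\big(\mathbb P(\mathcal B)\,\mathbb P(\mathcal G)\big)^{1/(2\nu)}. \tag{4}
$$

For the rest of this section, fix $\delta\in(0,1/10]$ and a real number $\alpha$ with $\delta\le1-\alpha\le1/\delta$. Set
$$
\gamma_0=\frac{\alpha}{1-\alpha},\qquad\gamma=\gamma_0+\delta,\qquad j_*=\lceil\log_2n\rceil\le2\ell,\qquad\eta=\delta/j_*.
$$
Then $|\alpha|,|\gamma_0|,|\gamma|\le1/\delta$, and all real $x,y$ satisfy
$$
(y-x)^2=\alpha y^2-\gamma_0x^2+\frac{((1-\alpha)y-x)^2}{1-\alpha}. \tag{5}
$$
We assume that $\kappa\le c_\delta\ell^{-5/2}$, where this last constant is chosen after all the others.

### C. Sampling and Level Sets

Let $B_{T,f}$ be the matrix with rows $d_t^TV_{tf}$, $t\in T$.

**Lemma 1.** *There is $K_0=K_0(\delta)\ge1$ such that, with probability at least $1-\delta^2e^{-\ell}/2$, all $T\subset[n]$ and $f\in[p]$ satisfy $\|B_{T,f}\|^2\le K_0\ell(1+\kappa^2|T|)$.*

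*Proof.* We have $\|\mathbb EB_{T,f}B_{T,f}^*\|\le1$ and $\|\mathbb EB_{T,f}^*B_{T,f}\|\le\kappa^2|T|$. The matrix Khintchine inequality [19] gives $\mathbb E\|B_{T,f}\|\le\sqrt{2\ell(1+\kappa^2|T|)}$. The norm is a convex, $\kappa$-Lipschitz function of the signs. By Talagrand's inequality [20], it exceeds its mean by $\kappa u$ with probability at most $Ce^{-cu^2}$. Take $u^2=C_\delta\ell|T|$ and sum over the at most $pn^{i}$ pairs $(T,f)$ with $|T|=i$, for each $i\ge1$. □

Put $L=\lceil64K_0\ell/\delta^2\rceil$, $m_j=2^jL$ and $\rho_j=2^{-j/2}\kappa$. For a tuple $\mathbf f=(f_1,\dots,f_m)\in[p]^m$, define
$$
W_t^{\mathbf f}=m^{-1/2}[V_{tf_1},\dots,V_{tf_m}],\qquad\Gamma_t^{\mathbf f}=(W_t^{\mathbf f})^*W_t^{\mathbf f}.
$$
Then $\|W_t^{\mathbf f}\|\le\kappa$ and $\|W_t^{\mathbf f}\|_F\le1$. For $m=m_j$ and $j\le j_*$, the dimension $D=mb$ satisfies $\log D\le C_\delta\ell$.

Suppose that $\|\xi\|_{2,1}=1$, so that $\|z_t\|\le\rho_0$. Draw $f_1,\dots,f_m$ independently with probabilities $\|\xi_f\|$. Let $\theta^{\mathbf f}$ be the unit vector obtained by stacking the vectors $m^{-1/2}\xi_{f_i}/\|\xi_{f_i}\|$. Then $z_t^{\mathbf f}=W_t^{\mathbf f}\theta^{\mathbf f}$ is an average of $m$ independent vectors with mean $z_t$ and norm at most $\kappa$. Hoeffding's inequality in Hilbert space [21] gives $\mathbb P(\|z_t^{\mathbf f}-z_t\|\ge r)\le2e^{-mr^2/(8\kappa^2)}$. For $m=m_j$, a union bound and integration yield
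$$
\mathbb E_{\mathbf f}\max_t\|z_t^{\mathbf f}-z_t\|^2\le16\kappa^2\ell/m_j\le\rho_j^2/64. \tag{6}
$$

**Lemma 2.** *For $1\le j<j_*$ there is a deterministic family $\mathcal U_j$ of subsets of $[n]$, with $\log|\mathcal U_j|\le C_\delta2^j\ell^2$, such that every $\xi$ with $\|\xi\|_{2,1}=1$ admits $U_j\in\mathcal U_j$ satisfying*
$$
\{t:\|z_t\|>\rho_j\}\subset U_j\subset\{t:\|z_t\|>\rho_j/8\}.
$$

*Proof.* We use the matrix Winnow update [23]. By (6), some $\mathbf f\in[p]^{m_j}$ has $\max_t\|z_t^{\mathbf f}-z_t\|\le\rho_j/8$. Put $\theta=\theta^{\mathbf f}$, $\Pi_t=\kappa^{-2}\Gamma_t^{\mathbf f}$ and $\tau=2^{-j}/4$, so that $0\preceq\Pi_t\preceq I$. If $\|z_t\|>\rho_j$, then $\theta^*\Pi_t\theta\ge2\tau$. If $\|z_t\|\le\rho_j/8$, then $\theta^*\Pi_t\theta\le\tau/4$.

Start from $\Xi=-(\log D)I$, and let $U(\Xi)=\{t:\operatorname{tr}(e^\Xi\Pi_t)\ge\tau\}$. Repeat the following updates as long as one applies.

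- If $\|z_t\|>\rho_j$ and $t\notin U(\Xi)$, add $\Pi_t$ to $\Xi$.
- If $\|z_t\|\le\rho_j/8$ and $t\in U(\Xi)$, subtract $\Pi_t$ from $\Xi$.

The potential $\operatorname{tr}e^\Xi-\theta^*\Xi\theta$ starts at $1+\log D$. It is always at least $1$, because $\operatorname{tr}e^\Xi\ge\exp(\theta^*\Xi\theta)$. By the Golden–Thompson inequality and $e^{\pm\Pi_t}\preceq I+(e^{\pm1}-1)\Pi_t$, the two updates change it by at most $(e-1)\tau-2\tau$ and $-(1-e^{-1})\tau+\tau/4$, respectively. Both numbers are below $-\tau/4$.

The process therefore stops after at most $16\cdot2^j\log D$ updates, and the final set $U(\Xi)$ satisfies both inclusions. It is determined by $\mathbf f$ and the list of updates. There are at most $p^{m_j}(2n+1)^{16\cdot2^j\log D}$ possibilities. □

### D. One Level of the Barrier

Fix $\mathbf f\in[p]^{m_j}$ with $j\le j_*$, and drop the superscript $\mathbf f$. Put $a_t=W_t^*d_t$. For $M\succ0$, define
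$$
\operatorname{load}(M)=\max_{t\in[n]}\operatorname{tr}(M^{-1}\Gamma_t).
$$
This is a convex function of $M$. The maximum includes the rows that have not yet been processed.

**Lemma 3.** *Let $T\subset[n]$ and $M\succ0$ be deterministic, with $\operatorname{load}(M)\le1-2\delta-\eta$. With probability at least $1/2$, the matrix*
$$
M^+=M+2\eta I-\sum_{t\in T}(\alpha a_ta_t^*-\gamma\Gamma_t) \tag{7}
$$
*is positive definite and satisfies $\operatorname{load}(M^+)\le\operatorname{load}(M)+\eta$.*

*Proof. Step 1: positivity.* Fix $T'\subset T$. Let $Y$ have rows $a_t^*$, $t\in T'$, and put $\Gamma=\sum_{t\in T'}\Gamma_t$ and $M'=M+\eta I$. We claim that
$$
\mathbb P\big(\alpha Y^*Y\preceq M'+\gamma\Gamma\big)\ge1-1/(4n). \tag{8}
$$

Write $Y=\sum_{t,c}d_{tc}E_{tc}$ with $E_{tc}=e_te_c^TW_t$. As in [24], realize the semicircular variables as $l_{tc}+l_{tc}^*$, where the creation operators satisfy $l_i^*l_{i'}=\mathbf 1_{i=i'}$. Then $Y_{\rm free}=Y_++Y_-$, with $Y_+=\sum E_{tc}\otimes l_{tc}$ and $Y_-=\sum E_{tc}\otimes l_{tc}^*$. Suppressing tensor factors $1$, we have for every matrix $Z$
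$$
Y_+^*Y_+=\Gamma,\qquad Y_-ZY_-^*=\operatorname{diag}\big(\operatorname{tr}(Z\Gamma_t)\big)_{t\in T'}.
$$
For $Z=((1-\delta)M')^{-1}$, the diagonal matrix is at most $I$. Hence $Y_-^*Y_-\preceq(1-\delta)M'$. Apply (5) with $y=\|Y_{\rm free}\psi\|$ and $x=\|Y_+\psi\|$, noting that $|y-x|\le\|Y_-\psi\|$. This gives
$$
\alpha Y_{\rm free}^*Y_{\rm free}\preceq G:=(1-\delta)M'+\gamma_0\Gamma. \tag{9}
$$

Put $\Omega=\delta(M'+\Gamma)$, $\tilde Y=Y\Omega^{-1/2}$ and $\tilde G=\Omega^{-1/2}G\Omega^{-1/2}$. Then $\|\tilde G\|\le\delta^{-2}$ and $G+\Omega=M'+\gamma\Gamma$. It suffices to prove that $\alpha\tilde Y^*\tilde Y-\tilde G\preceq I$. Choose $\varsigma\in\{\pm1\}$ with $|\alpha|=\varsigma\alpha$, and set
$$
\hat Y=\begin{bmatrix}|\alpha|^{1/2}\tilde Y\\(\delta^{-2}I-\varsigma\tilde G)^{1/2}\end{bmatrix},\qquad
\mathcal H=\begin{bmatrix}I&\hat Y^*\\\hat Y&0\end{bmatrix}.
$$
Then $\hat Y^*\hat Y=\delta^{-2}I+\varsigma(\alpha\tilde Y^*\tilde Y-\tilde G)$. By the Schur complement, $\lambda>0$ belongs to the spectrum of $\mathcal H$ if and only if $\lambda(\lambda-1)$ belongs to that of $\hat Y^*\hat Y$. The same statements hold for the free model.

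We have $\Omega^{-1/2}\Gamma\Omega^{-1/2}\preceq I/\delta$, $\operatorname{tr}(\Omega^{-1}\Gamma_t)\le1/\delta$ and $\|W_t\Omega^{-1/2}\|\le\kappa/\sqrt{\delta\eta}$. The parameters of $\mathcal H$ therefore satisfy
$$
\sigma\le1/\delta,\qquad v,R_*\le\frac{2\kappa}{\delta\sqrt\eta}\le C_\delta\kappa\sqrt\ell,\qquad\log q\le C_\delta\ell,\qquad\|\mathcal H_{\rm free}\|\le C_\delta.
$$
Take $u=C_\delta\ell$ in (3), so that the failure probability is at most $1/(4n)$. Since $\kappa\le c_\delta\ell^{-5/2}$, the distance $\zeta$ can be made smaller than any prescribed constant depending on $\delta$.

Each eigenvalue of $\hat Y^*\hat Y$ corresponds to an eigenvalue $\lambda\ge1$ of $\mathcal H$. The latter is within $\zeta$ of a positive point of the free spectrum. Thus each eigenvalue of $\alpha\tilde Y^*\tilde Y-\tilde G$ is within $C_\delta\zeta\le1$ of the spectrum of its free counterpart. That spectrum is nonpositive by (9), which proves (8).

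*Step 2: the load.* Enumerate $T$, and let $M_i$ be (7) with only the first $i$ terms of the sum. By (8), with probability at least $3/4$, we have $M_i\succeq\eta I$ for all $i$. Call step $i$ *active* if $M_{i'}\succeq\eta I$ and $\operatorname{load}(M_{i'})\le\operatorname{load}(M)+\eta$ for all $i'<i$. This depends only on earlier rows.

Consider an active step that processes row $t$. Put $R=(M_{i-1}+\gamma\Gamma_t)^{-1}$ and $\beta=2\kappa^2/\eta$. Since $\|\gamma\Gamma_t\|\le\delta\eta$, we have $R\preceq(1-\delta)^{-1}M_{i-1}^{-1}$. Hence
$$
\|R\|\le2/\eta,\qquad\operatorname{tr}(R\Gamma_t)\le1-\delta,\qquad\|W_tRW_t^*\|\le\beta.
$$
The Hanson–Wright inequality [22] shows that $h=a_t^*Ra_t$ exceeds $1$ with conditional probability at most $2e^{-c\delta^2/\beta}\le1/(8n)$.

If $h\le1$, the Sherman–Morrison formula gives
$$
M_i^{-1}=R+\frac{\alpha}{1-\alpha h}Ra_ta_t^*R\preceq R+\gamma_0Ra_ta_t^*R,
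$$
because $\alpha/(1-\alpha h)$ is nondecreasing in $h\in[0,1]$. The inequality $(1-x)^{-1}\ge1+x$ for $x<1$ gives $M_{i-1}^{-1}\succeq R+\gamma R\Gamma_tR$. Therefore, for each fixed $t'\in[n]$,
$$
\operatorname{tr}\big((M_i^{-1}-M_{i-1}^{-1})\Gamma_{t'}\big)\le\gamma_0\omega_i-\gamma\bar\omega_i. \tag{10}
$$
Here $\omega_i=\|W_{t'}RW_t^*d_t\|^2$, and its conditional mean is $\bar\omega_i=\operatorname{tr}(\Gamma_{t'}R\Gamma_tR)\le\beta$. Set $\omega_i=\bar\omega_i=0$ at inactive steps.

Diagonalizing this nonnegative quadratic form and applying Jensen's and Khintchine's inequalities gives the conditional bound $\mathbb E\omega_i^r\le(2r-1)!!\,\bar\omega_i^r$. It follows that $\mathbb Ee^{u\omega_i}\le\exp(u\bar\omega_i+8u^2\bar\omega_i^2)$ whenever $|u|\bar\omega_i\le1/4$. With $\lambda=\delta^3/(8\beta)$, we obtain
$$
\mathbb E\,e^{\lambda(\gamma_0\omega_i-\gamma\bar\omega_i)}\le\exp\big(-\lambda\delta\bar\omega_i+8\lambda^2\delta^{-2}\beta\bar\omega_i\big)=1.
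$$
By the maximal inequality for nonnegative supermartingales, some partial sum of the right side of (10) exceeds $\eta$ with probability at most $e^{-\lambda\eta}\le1/(8n)$.

After union bounds over $i$ and $t'$, all failure probabilities sum to at most $1/4+1/8+1/8$. Outside these events, induction from $\operatorname{load}(M_0)\le\operatorname{load}(M)$ shows that every step is active and that $M^+$ has the required properties. □

### E. Repairing the Signs

A success probability of $1/2$ does not allow a union bound. The next lemma replaces the actual signs by an average of successful ones, at a small cost. For $T\subset[n]$, write
$$
Q_T(d,z)=\sum_{t\in T}|d_t^Tz_t|^2,\qquad P_T(z)=\sum_{t\in T}\|z_t\|^2.
$$

**Lemma 4.** *Let $\mathcal G\subset(\{\pm1\}^N)^T$ have probability at least $1/2$, and let $u\ge1$. One can assign to each $d\in(\{\pm1\}^N)^T$ a probability measure $\pi_d$ on $\mathcal G$ such that, for all $d$ outside a set of probability $2e^{-u}$ and for all $z$,*
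$$
\big|\mathbb E_{d'\sim\pi_d}Q_T(d',z)-Q_T(d,z)\big|\le\delta^2\big(Q_T(d,z)+P_T(z)\big)+C_\delta u\max_{t\in T}\|z_t\|^2. \tag{11}
$$

*Proof.* Let $\sqrt\nu=\delta^2/21$, and obtain $d'$ from $d$ as in (4). Let $\pi_d$ be the law of $d'$ given $d$ and given $d'\in\mathcal G$. Define
$$
\mathcal B=\{d:\mathbb P(d'\in\mathcal G\mid d)\le e^{-u/(2\nu)}\}.
$$
By (4), $(\mathbb P(\mathcal B)/2)^{1/(2\nu)}\le e^{-u/(2\nu)}$. Thus $\mathbb P(\mathcal B)\le2e^{-u}$.

Fix $d\notin\mathcal B$ and $z$, with $\rho=\max_{t\in T}\|z_t\|>0$. Before conditioning on $\mathcal G$, the variables $r_t=(d_t'-(1-2\nu)d_t)^Tz_t$ are independent and centered. They satisfy $\mathbb E|r_t|^2\le4\nu\|z_t\|^2$ and have subgaussian norm at most $C\|z_t\|$. For $\lambda=c\nu/\rho^2$, it follows that
$$
\mathbb Ee^{\lambda|r_t|^2}\le\exp\big(4\nu\lambda\|z_t\|^2+C\lambda^2\|z_t\|^4\big)\le\exp\big(5\nu\lambda\|z_t\|^2\big).
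$$
Conditioning increases the mean of a nonnegative variable by a factor of at most $e^{u/(2\nu)}$. Jensen's inequality then gives $\mathbb E_{\pi_d}\sum_t|r_t|^2\le5\nu P_T(z)+Cu\rho^2/\nu^2$.

Put $y=(d_t^Tz_t)_t$ and $y'=((d_t')^Tz_t)_t=(1-2\nu)y+r$. Then
$$
\mathbb E_{\pi_d}\|y'-y\|^2\le10\nu\big(Q_T(d,z)+P_T(z)\big)+Cu\rho^2/\nu^2.
$$
Now use $\big|\|y'\|^2-\|y\|^2\big|\le\sqrt\nu\,\|y\|^2+2\nu^{-1/2}\|y'-y\|^2$. □

### F. Proof of Theorem 1

*Construction.* Put $\mathcal U_{j_*}=\{[n]\}$. For $U=(U_1,\dots,U_j)\in\mathcal U_1\times\dots\times\mathcal U_j$, let $T_j=U_j\setminus\bigcup_{i<j}U_i$. For every such $U$ and every $\mathbf f\in[p]^{m_j}$, we construct a matrix $M_j(U,\mathbf f)\succ0$ with two properties:

- it depends only on the signs in the rows $U_1\cup\dots\cup U_j$;
- its load with respect to $(\Gamma_t^{\mathbf f})_t$ is at most $1-3\delta+j\eta$.

Start with $M_0=(1-3\delta)^{-1}I$. For $j\ge1$, split $\mathbf f$ into halves $\mathbf f',\mathbf f''$. Let $U^-=(U_1,\dots,U_{j-1})$ and
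$$
M=M_{j-1}(U^-,\mathbf f')\oplus M_{j-1}(U^-,\mathbf f'').
$$
Since $W_t^{\mathbf f}=2^{-1/2}[W_t^{\mathbf f'},W_t^{\mathbf f''}]$, the quantity $\operatorname{tr}(M^{-1}\Gamma_t^{\mathbf f})$ is the average of the corresponding quantities for the two halves. Thus $\operatorname{load}(M)\le1-3\delta+(j-1)\eta\le1-2\delta-\eta$.

Let $\mathcal G$ be the set of sign patterns $d'$ on $T_j$ for which the matrix $M^+(d')$ of (7) satisfies the conclusion of Lemma 3. It has probability at least $1/2$, and it does not depend on the actual signs on $T_j$. With $\pi$ given by Lemma 4 at those actual signs, define
$$
M_j(U,\mathbf f)=\mathbb E_{d'\sim\pi}M^+(d').
$$
Both properties hold, by convexity of the load.

There are at most $\exp(C_\delta2^j\ell^2)$ pairs $(U,\mathbf f)$ at level $j$. Apply Lemma 4 to each, conditionally on the earlier rows, with $u=u_j=C_\delta2^j\ell^2$ and a larger constant. With probability at least $1-\delta^2e^{-\ell}$, inequality (11) holds for all pairs and the conclusion of Lemma 1 holds. We work on this event.

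*Telescoping.* Let $\|\xi\|_{2,1}=1$, and put $x=\|\xi\|_V$ and $y=\|B\xi\|$. Choose the sets $U_j$ by Lemma 2. The sets $T_j$ partition $[n]$, and $\|z_t\|\le\rho_{j-1}$ on $T_j$. Define
$$
\Phi_j=\mathbb E_{\mathbf f}\,(\theta^{\mathbf f})^*M_j(U,\mathbf f)\,\theta^{\mathbf f}>0,
$$
where $\mathbf f$ is the random sample of size $m_j$. Its halves are samples of size $m_{j-1}$, so
$$
\Phi_j=\Phi_{j-1}+2\eta-\mathbb E_{\mathbf f}\big[\alpha\,\mathbb E_\pi Q_{T_j}(d',z^{\mathbf f})-\gamma P_{T_j}(z^{\mathbf f})\big].
$$
Summing over $j$ gives
$$
\sum_j\mathbb E_{\mathbf f}\big[\alpha\,\mathbb E_\pi Q_{T_j}(d',z^{\mathbf f})-\gamma P_{T_j}(z^{\mathbf f})\big]\le(1-3\delta)^{-1}+2\delta\le1+7\delta. \tag{12}
$$

We first replace $d'$ by $d$ using (11). By (6), $\mathbb E_{\mathbf f}\max_{t\in T_j}\|z_t^{\mathbf f}\|^2\le5\rho_j^2$. The last terms of (11) therefore sum to at most
$$
C_\delta\sum_ju_j\rho_j^2\le C_\delta\kappa^2\ell^3\le\delta^2.
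$$

We next replace $z^{\mathbf f}$ by $z$. The variance formula for an average, together with Lemma 1, shows that both
$$
\mathbb E_{\mathbf f}Q_{T_j}(d,z^{\mathbf f})-Q_{T_j}(d,z)\qquad\text{and}\qquad\mathbb E_{\mathbf f}P_{T_j}(z^{\mathbf f})-P_{T_j}(z)
$$
lie between $0$ and $K_0\ell(1+\kappa^2|T_j|)/m_j$. For $j<j_*$, Lemma 2 gives $\kappa^2|T_j|\le64\cdot2^jP_{T_j}(z)$. Also $\kappa^2|T_{j_*}|\le2^{j_*}$. Each of the two differences thus sums over $j$ to at most
$$
(K_0\ell/L)(2+64x^2)\le\delta^2(1+x^2).
$$
Since $|\alpha|,|\gamma|\le1/\delta$ and $\gamma=\gamma_0+\delta$, inequality (12) becomes
$$
\alpha y^2-\gamma_0x^2\le1+C\delta(1+x^2+y^2). \tag{13}
$$

*Choice of $\alpha$.* Apply this to every $r=1-\alpha\in[\delta,1/\delta]$ that is an integer power of $1+\delta$. There are at most $\delta^{-2}$ such values, so all succeed with probability at least $1-e^{-\ell}\ge1-1/n$.

For any $x,y\ge0$, one of these values satisfies $(ry-x)^2/r\le2\delta(x^2+y^2)$. Indeed, if $x/y$ lies in the range of the grid, choose $r\le x/y\le(1+\delta)r$. Otherwise choose the nearest endpoint. By (5) and (13),
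$$
(y-x)^2\le1+C\delta(1+x^2+y^2).
$$
Use $y^2\le2x^2+2(y-x)^2$ and take $\delta=c\varepsilon^2$. This gives $|y-x|\le1+\varepsilon+\varepsilon x$, and (2) follows by homogeneity. □

## III. Multiplexing of Jointly Sparse Signals

### A. Restricted Isometry

The signs in (1) are independent and uniform until Section III-D. For a probe with several multiplexers, as in [1], the results apply to each cable.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, if $C_\varepsilon\log^5n\le N\le n$, then with probability at least $1-1/n$ every $X\in\mathbb C^{n\times N}$ satisfies*
$$
\big|\,\|\mathcal A(X)\|-\|X\|_F\big|\le\varepsilon\|X\|_F+(1+\varepsilon)\sqrt{N/n}\,\|X\|_{2,1}. \tag{14}
$$
*In particular, for every $k\le n/N$ and every jointly $k$-sparse $X$,*
$$
\big(1-\sqrt{kN/n}-2\varepsilon\big)\|X\|_F\le\|\mathcal A(X)\|\le\big(1+\sqrt{kN/n}+2\varepsilon\big)\|X\|_F. \tag{15}
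$$

*Proof.* Apply Theorem 1 with $p=n$, $b=N$, $V_{tf}=\sqrt{n/N}\,(F^*)_{tf}I_N$ and $\xi_f=\sqrt{N/n}\,X_f$. Then $\kappa=N^{-1/2}$, $\ell\le4\log n$, $B\xi=\mathcal A(X)$ and $\|\xi\|_V=\|X\|_F$. For (15), use $\|X\|_{2,1}\le\sqrt k\,\|X\|_F$. □

Up to $2\varepsilon$, the bounds in (15) are the Marchenko–Pastur edges of a normalized dense Gaussian $n\times kN$ matrix. Here they hold for all supports at once.

The coefficient $\sqrt{N/n}$ in (14) is asymptotically optimal when $N=o(n)$. Indeed, every linear map to $\mathbb C^n$ annihilates a nonzero matrix with $\lfloor n/N\rfloor+1$ nonzero rows.

### B. Recovery with Partially Known Support

For $|J_0|\le k$, let $\Sigma(k,J_0)$ be the set of $X$ with $|\operatorname{supp}(X)\cup J_0|\le k$, where $\operatorname{supp}$ denotes the row support. We observe $y=\mathcal A(X)+e$ with $\|e\|\le\sigma$.

**Corollary 1.** *Let $\varepsilon\in(0,1)$ and $C_\varepsilon\log^5n\le N\le n$. With probability at least $1-1/n$, the following hold for all $k\ge1$ and all $J_0$ with $|J_0|\le k$.*

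*(a) If $n\ge(1+\varepsilon)(2k-|J_0|)N$, then all $X,X'\in\Sigma(k,J_0)$ satisfy*
$$
\|X-X'\|_F\le7\varepsilon^{-1}\|\mathcal A(X-X')\|.
$$

*(b) If $n\ge(1+\varepsilon)(4k-3|J_0|)N$, then for every $X$ and every $S\supset J_0$ with $|S|\le k$, each minimizer $Z$ of $\sum_{f\notin J_0}\|Z_f\|$ subject to $\|\mathcal A(Z)-y\|\le\sigma$ satisfies*
$$
\|Z-X\|_F\le21\varepsilon^{-1}\big(\sigma+k^{-1/2}\|X_{(S^c)}\|_{2,1}\big).
$$

*Proof.* Apply (14) with $\delta=\varepsilon/20$ in place of $\varepsilon$, and note that $1-\delta-(1+\delta)(1+\varepsilon)^{-1/2}\ge\varepsilon/7$. In (a), the matrix $X-X'$ has at most $2k-|J_0|$ nonzero rows.

In (b), put $H=Z-X$ and $J_1=S\setminus J_0$. Minimality gives $\|H_{(S^c)}\|_{2,1}\le\|H_{(J_1)}\|_{2,1}+2\|X_{(S^c)}\|_{2,1}$. By Cauchy–Schwarz,
$$
\|H\|_{2,1}\le\sqrt{|J_0|+4|J_1|}\,\|H\|_F+2\|X_{(S^c)}\|_{2,1}.
$$
Insert this in (14), and use $\|\mathcal A(H)\|\le2\sigma$ and $N/n\le1/k$. □

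The program in (b) is the mixed-norm version of modified compressed sensing [14].

Part (a) is optimal up to the factor $1+\varepsilon$. If $2k-|J_0|\le n<(2k-|J_0|)N$, any linear map to $\mathbb C^n$ annihilates a nonzero matrix supported on $2k-|J_0|$ rows that include $J_0$. That matrix is a difference of two elements of $\Sigma(k,J_0)$. Part (a) is thus a stable counterpart, for the CMUX, of the uniqueness bound in [1, Theorem 1], with $n/N$ in the role of the spark.

### C. Decoding at the Landau Rate

Corollary 1 allows the signal to depend on the signs. Without that dependence, a decoder can reach the Landau rate.

The decoder maintains a fractional support $s$ in $\mathcal K=\{s\in[0,1]^n:\sum_fs_f\le k\}$. It combines reweighted least squares [25] with a perceptron update of the weights. A related adaptive regularization appears in [26]. Put $\delta=\varepsilon/40$, start from $s=\mathbf 1_{J_0}$, and repeat the following steps.

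1. Set $q_f=1$ if $s_f\ge1-\delta$, and $q_f=s_f$ otherwise. Among matrices with $Z_f=0$ whenever $q_f=0$, find $Z$ minimizing
$$
\delta^{-1}\|y-\mathcal A(Z)\|^2+\sum_{q_f>0}(q_f^{-1}-1)\|Z_f\|^2.
$$
2. Set $v=(y-\mathcal A(Z))/\delta$ and $G=\mathcal A^*(v)$. If $\|v\|\le2\sigma/\delta$, return $Z$.
3. Set $g_f=\|G_f\|^2/((1-q_f)\|v\|^2)$ if $q_f<1$, and $g_f=0$ otherwise. Replace $s$ by the Euclidean projection of $s+\delta^3g/(18N)$ onto $\mathcal K$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$, $k\ge1$, $N\ge C_\varepsilon\log^5n$ and $n\ge(1+\varepsilon)kN$. Before drawing the signs, fix subspaces $E_1,\dots,E_n\subset\mathbb C^N$ of dimension at most $\delta^2N$, unknown to the decoder. With probability at least $1-1/n$, the following holds for all $J_0$, all $X\in\Sigma(k,J_0)$ with $X_f\in E_f$ for every $f$, and all $\|e\|\le\sigma$. The decoder stops after at most $36\delta^{-4}N(k-|J_0|)$ updates and returns $Z$ with*
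$$
\|Z-X\|_F\le7\delta^{-2}\sigma.
$$

Taking $E_f=\operatorname{span}(X_f)$ covers any fixed jointly $k$-sparse $X$. The set $J_0$ may be empty, and recovery is exact when $\sigma=0$.

*Proof.* Let $\Pi_f$ be the orthogonal projector onto $E_f$. Apply Theorem 1 with accuracy $\delta$ to the $n$ blocks used in Theorem 2 together with the additional blocks
$$
V_{t,n+f}=\delta^{-1}\sqrt{n/N}\,(F^*)_{tf}\Pi_f.
$$
These have Frobenius norm at most $1$, and $\kappa=\delta^{-1}N^{-1/2}$. On the resulting event, (15) holds with $\delta$ in place of $\varepsilon$. By duality,
$$
\|\mathcal A^*(v)_{(\Omega)}\|_F\le3\|v\|\qquad\text{for all } v \text{ and all } |\Omega|\le k. \tag{16}
$$

Let $S=\operatorname{supp}(X)\cup J_0$. For any matrix $H$, put $H_f^\parallel=\Pi_fH_f$ on $S$ and $H_f^\parallel=0$ elsewhere, and let $H^\perp=H-H^\parallel$. Use (2) with $\xi_f=\sqrt{N/n}\,H_f^\perp$ and $\xi_{n+f}=\delta\sqrt{N/n}\,H_f^\parallel$. Since $(1+\delta)\sqrt{kN/n}\le1$, we obtain
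$$
(1-2\delta)\|H\|_F\le\|\mathcal A(H)\|+(1+\delta)\sqrt{N/n}\,\|H^\perp\|_{2,1}. \tag{17}
$$

Consider one iteration, and put $H=Z-X$. Then $H^\perp=Z^\perp$ and $\mathcal A(H)=e-\delta v$. The normal equations give $G_f=0$ if $q_f=1$, and $Z_f=w_fG_f$ with $w_f=q_f/(1-q_f)$ otherwise. Consequently,
$$
\Theta:=\langle G^\perp,H^\perp\rangle=\sum_{q_f<1}w_f\|G_f^\perp\|^2=\sum_{q_f>0}(q_f^{-1}-1)\|Z_f^\perp\|^2.
$$
Since $\sum_fq_f\le k/(1-\delta)$, Cauchy–Schwarz in (17) gives
$$
\|H\|_F^2\le(1+4\delta)^2\Big(\delta+\frac1{(1-\delta)(1+\varepsilon)}\Big)\Big(\delta^{-1}\|\mathcal A(H)\|^2+\Theta+\|H^\perp\|_F^2\Big).
$$
The product of the first two factors is at most $(1+9\delta)(1-18\delta)\le1-\delta$. Hence
$$
\|H^\parallel\|_F^2+\delta\|H\|_F^2\le\delta^{-1}\|e-\delta v\|^2+\Theta. \tag{18}
$$

Suppose that the decoder stops. Then $\|e-\delta v\|\le3\sigma$. The extreme points of $\mathcal K$ are indicators of sets of size at most $k$, so (16) gives
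$$
\Theta\le\delta^{-1}\sum_fs_f\|G_f\|^2\le9\|v\|^2/\delta\le36\sigma^2/\delta^3.
$$
The error bound follows from (18).

Suppose that it does not stop. We have $\langle G^\parallel,H^\parallel\rangle=\langle v,e-\delta v\rangle-\Theta$. Expanding $\|G^\parallel+H^\parallel\|_F^2\ge0$ and using (18) gives
$$
\|G^\parallel\|_F^2-\Theta\ge\delta\|v\|^2-\|e\|^2/\delta\ge\delta\|v\|^2/2.
$$
On the other hand,
$$
\|G^\parallel\|_F^2-\Theta=\sum_{q_f<1}\frac{\|G_f^\parallel\|^2-q_f\|G_f\|^2}{1-q_f}\le\|v\|^2\,\langle g,\mathbf 1_S-s\rangle.
$$
Thus $\langle g,\mathbf 1_S-s\rangle\ge\delta/2$.

By (16), $\|g\|_\infty\le9/\delta$. Since $\mathcal A\mathcal A^*=NI$, we also have $\|g\|_1\le N/\delta$, so $\|g\|^2\le9N/\delta^2$. Projection onto $\mathcal K$ does not increase the distance to $\mathbf 1_S$. Each update therefore decreases $\|s-\mathbf 1_S\|^2$ by at least $\delta^4/(36N)$. Its initial value is at most $k-|J_0|$. □

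### D. The Number of Channels Must Grow

The lower bound on $N$ in Theorem 2 cannot be replaced by a constant, even if the signs are designed. The proof finds an additive cube on which two channels are indistinguishable, by the argument of Szemerédi's cube lemma [27]. Subspaces play a similar role in the RIP lower bound of [28].

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n\ge3$, $N\ge2$, $1\le k\le n$ and every choice of signs, some nonzero jointly $k$-sparse $X$ satisfies*
$$
\|\mathcal A(X)\|\le C\sqrt{n/k}\,(\log n)^{-1/17}\|X\|_F.
$$
*In particular, if $n\le\beta kN$ and $\|\mathcal A(X)\|\ge c_0\|X\|_F$ for all jointly $k$-sparse $X$, with $c_0>0$, then $N\ge c_0^2C^{-2}\beta^{-1}(\log n)^{2/17}$.*

*Proof.* A spectrum supported on one channel has $\|\mathcal A(X)\|=\|X\|_F$. We may therefore assume that $n$ is large. Identify times with $\mathbb Z_n$. There are $\varsigma\in\{\pm1\}$ and a set $B_0$ of at least $n/2$ times on which $d_{t1}=\varsigma d_{t2}$.

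Put $r=\lfloor\log_2\log_2n\rfloor-3$. We choose $h_1,\dots,h_r\in\mathbb Z_n$ with no nontrivial relation $\sum_ia_ih_i=0$ having integer coefficients $|a_i|\le2$. Set $B_i=B_{i-1}\cap(B_{i-1}-h_i)$.

At each step, at most $5^r$ values of $h_i$ are forbidden. We have $\sum_h|B\cap(B-h)|=|B|^2$ for every set $B$. Hence, if $|B_{i-1}|\ge2\cdot5^r$, some allowed value gives $|B_i|\ge|B_{i-1}|^2/(2n)$. By induction,
$$
|B_i|\ge2n\cdot4^{-2^i}\ge n^{3/4}\ge2\cdot5^r,
$$
so the construction can be completed.

For $t_0\in B_r$, the $2^r$ distinct times $t_0+\sum_i\omega_ih_i$, with $\omega\in\{0,1\}^r$, all lie in $B_0$. Let $u=(1,-\varsigma,0,\dots,0)/\sqrt2$. Let $H$ be the spectrum of the signal that equals $2^{-r/2}u$ at these times and vanishes elsewhere. Then $\mathcal A(H)=0$, $\|H\|_F=1$ and
$$
\|H_f\|=n^{-1/2}\prod_{i=1}^r\sqrt{1+\cos(2\pi h_if/n)}.
$$
Squaring shows that $\sqrt{1+x}\le1+x/2-x^2/12$ on $[-1,1]$. At $x=\cos\phi$, the right side equals $\frac{23}{24}+\frac12\cos\phi-\frac1{24}\cos2\phi$. Expand the product and average over $f$. Since the $h_i$ have no short relations, only the constant term survives. Thus
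$$
\|H\|_{2,1}\le\sqrt n\,(23/24)^r\le C\sqrt n\,(\log n)^{-1/17}.
$$

Let $X$ keep the $k$ largest rows of $H$. Then $\|H-X\|_F\le\tau:=\|H\|_{2,1}/\sqrt k$. All rows of $H-X$ are multiples of $u$, so
$$
\|\mathcal A(X)\|=\|\mathcal A(H-X)\|\le\sqrt2\,\tau.
$$
If $\tau\le1/2$, then $\|X\|_F\ge1/2$ and the claim follows. Otherwise, a spectrum supported on one channel already satisfies $\|\mathcal A(X)\|\le2\tau\|X\|_F$. □

## IV. Conclusion

For $N\ge C_\varepsilon\log^5n$, the random CMUX determines all jointly sparse spectra stably at the smallest rate allowed by dimension counting, up to a factor $1+\varepsilon$. Any fixed spectrum can be decoded efficiently at $1+\varepsilon$ times the Landau rate. Each known frequency saves about $N$ samples in the threshold for uniform identifiability, and about $3N$ in the guarantee for the convex program.

These results concern frequencies on the discrete Fourier grid. The constants $C_\varepsilon$ are not optimized, and the guarantees do not cover the eight-channel experiment of [1]. Two questions remain open. The optimal growth of $N$ lies between $(\log n)^{2/17}$ and $\log^5n$. We also do not know whether an efficient decoder can recover all signals below the rate $(4k-3|J_0|)N$.
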